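# Why Pruning Needs Cryptography: Lower Bounds for Differentially Private Heavy-Hitter Search in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lightweight two-server protocols for differentially private heavy-hitter detection search a domain of size $d$ using noisy counts, and their error margin $\Delta$ grows like $\sqrt{\log d}$. Hash-prune-invert (Balle et al., S&P 2025) removes this dependence using generic secure computation. We study whether such machinery is necessary.**

**A *search protocol* adaptively runs $m$ tests. Each test is an arbitrary interactive protocol with fresh randomness that publishes a $w$-bit answer, and only the inputs and the public history carry over between tests. We require privacy against a server colluding with all but one client, with $\varepsilon\le1$ and small $\delta$. For large domains and $n>t+\Delta$ clients, every statistically private search protocol with threshold $t$ has $t+\Delta=\Omega\big(\frac1\varepsilon\sqrt{\log d/(w+\log m)}\big)$. This trade-off is nearly tight. We also show that an efficient, subexponentially secure search protocol with logarithmic-length answers and $t+\Delta=(\log d)^{o(1)}$ implies non-uniform, infinitely-often oblivious transfer.**

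**Our main tool is a sharp inequality for arbitrary two-server protocols: if changing any one client at a given dataset is hard to notice, then so is changing many. It also shows that no statistically private protocol, of any structure or cost, matches the pruned inversion step of Balle et al. Heavy-hitter lower bounds for unrestricted efficient protocols remain open.**

## 1. Introduction

In heavy-hitter detection, each of $n$ clients holds an $\ell$-bit item, where $\ell=\log_2 d$. The task is to report every item held by more than $t+\Delta$ clients and no item held by fewer than $t$. A trusted curator can do this under $(\varepsilon,\delta)$-differential privacy (DP) with $\Delta=O(\frac1\varepsilon\log\frac1\delta)$, however long the items are [6].

Systems such as Prio, Poplar and Mastic [2], [3], [4], [5] replace the curator by two non-colluding servers. They are attractive because the servers mostly add up secret shares, and symmetric-key cryptography suffices. To find heavy hitters, the servers walk down a trie and open a noisy count at each node. The resulting error grows with the length of the items. For the GaussTrie protocol of Balle et al. [1], it is roughly $\sqrt\ell/\varepsilon$.

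Balle et al. also give a compiler, hash-prune-invert (HPI), whose error is independent of $\ell$. Its pruning step is evaluated with garbled circuits, and hence with oblivious transfer (OT). One might hope to avoid this through a better noise distribution, a better search strategy, or a cleverer interactive test at each node. This leads to our question:

*Can two servers search for heavy hitters with domain-independent error without oblivious transfer?*

### 1.1. Our Contributions

We give a negative answer for efficient *search protocols* (Definition 3), in the senses listed below. These protocols run $m$ adaptively chosen tests with $w$-bit public answers. A test may be any interactive protocol, but it must use fresh randomness and pass no secret state to later tests. As in [1], the adversary controls one server and any number of clients. Our lower bounds hold even if it is passive. They assume $\varepsilon\le1$ and small $\delta$, and those for heavy hitters assume $t+\Delta<n$.

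- **A nearly tight trade-off (Section 5).** Every statistically private search protocol satisfies
$$\ell=O\big((w+\log m)\,(1+\varepsilon^2(t+\Delta)^2)\big).$$
The tests may use unlimited computation and communication. For small thresholds, GaussTrie is therefore optimal up to logarithmic factors among such protocols with polynomially many short answers. Making $t+\Delta$ independent of $d$ requires $m2^w=d^{\Omega(1)}$. The underlying packing bound applies to every task.
- **Necessity of OT (Section 6).** An efficient, subexponentially secure search protocol with $w=O(\log\ell)$ and $t+\Delta=\ell^{o(1)}$ implies non-uniform, infinitely-often OT. Conversely, OT gives a search protocol with polylogarithmic error.
- **Two bounds beyond search protocols (Section 7).** The bitwise-majority task solved by HPI's inversion step requires $\Omega(\sqrt\ell/\varepsilon)$ clients in *every* statistically private protocol with $n\ge72\ln(100\ell)$. Also, protocols that open sums of deterministic encodings, with arbitrarily correlated noise within each round, must open $\Omega(\ell^2/(t+\Delta)^2)$ bits.

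The technical core is Theorem 5, an inequality that holds for all two-server protocols.

| Protocols | Error margin at $t=1$ | Source |
|---|---|---|
| Search, statistical privacy | $\Omega\big(\sqrt{\ell/(w+\log m)}\big)$ | Theorem 10 |
| Search, statistical privacy | $\tilde O\big(\sqrt{\ell/\log m}\big)$ | Theorem 11(a) |
| Search with OT, $w=1$, $m=2n\ell$ | $O(\log(n\ell))$ | Theorem 11(b) |
| HPI, with OT | independent of $\ell$ | [1] |

TABLE 1: Error margins for large domains, omitting dependence on $\varepsilon$, $\delta$ and the error rate. The second row takes $(n\ell)^2\le m\le d$.

**What we do not prove.** We do not rule out every efficient protocol without OT. Protocols that keep secret state between tests, or release long answers at once, are covered only to the extent of Section 7. Our bounds concern $t+\Delta$, so they constrain the margin only when $t$ is small.

### 1.2. Other Related Work

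In the local model, heavy-hitter error depends on $d$ even under approximate DP [7], and Bun, Nelson and Stemmer [8] show that $\delta$ gives essentially no advantage to non-interactive local protocols. Concentrated DP has a $\sqrt{\log d}$ packing bound [9]. Neither statement extends to all two-server protocols, since $d$ noisy counts already give domain-independent error.

Cheu and Yan [10] prove limits on non-interactive multi-server DP. Chen et al. [11] and Gascón et al. [12] study the communication needed for frequency estimation and heavy hitters under linear aggregation. Asi et al. [13] study private selection through federated interfaces, also using a Hellinger inequality. For two parties that each hold data, accurate DP protocols can be statistically impossible [14] and can imply OT [15].

The closest technical antecedents are the cut-and-paste method of Bar-Yossef et al. [16] and Jayram's inequality for blackboard protocols [17]. We borrow the dyadic induction of the latter. In our setting the channels are private, so the transcript does not factor over the clients, and a different induction is needed.

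## 2. Definitions and Notation

### 2.1. Setting and Threat Model

There are servers $0,1$ and clients $1,\dots,n$. Client $i$ holds $x_i\in[d]$, and $X=(x_1,\dots,x_n)$. The parties have independent coins and private channels, with no trusted setup other than a public random string. All random variables have finite range.

For $F\subseteq[n]$, let $V_F^b$ be the joint view (coins and messages) of server $b$ and all clients *outside* $F$. We write $\mu(\varphi)$ and $\mathrm{sd}_\mu(\varphi)$ for the mean and standard deviation of $\varphi$ under $\mu$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in Appendix B, where they may depend on the protocol family.

### 2.2. Differential Privacy

Write $\mu\approx_{\varepsilon,\delta}\nu$ if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$.

**Definition 1.** A protocol is *statistically $(\varepsilon,\delta)$-private* if, for all $b,i$ and all $X,X'$ differing only in entry $i$, the two laws of $V_{\{i\}}^b$ satisfy $\approx_{\varepsilon,\delta}$. It is *private against size $s$* if the inequalities hold for events decided by randomized circuits of size $s$.

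### 2.3. Heavy-Hitter Detection

**Definition 2** ([1])**.** Let $t\ge1$ and $\Delta\ge0$ be integers. A protocol performs *$t$-heavy-hitter detection with margin $\Delta$ and error rate $\beta$* if, on every dataset, with probability at least $1-\beta$ its output contains all items of count greater than $t+\Delta$ and none of count less than $t$.

**Definition 3.** An *$(m,w)$-search protocol*, where $m,w\ge1$, starts from a public random string $\tau_0$. For $j=1,\dots,m$, the history $\tau_{j-1}$ determines a protocol, called a *test*. The parties run it on the clients' inputs with fresh coins. It ends with a $w$-bit answer known to all parties, which is appended to form $\tau_j$. The output is a function of $\tau_m$. We put $\Lambda=w+\log_2m$.

The adversary retains its view of all tests. A vector of independently noised sums counts as one test per coordinate. In particular, GaussTrie becomes a statistically private search protocol once its noise is given finite precision and its distributed point functions are replaced by fresh additive shares.

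### 2.4. Hellinger Distance

Let $\mathsf h^2(\mu,\nu)=\sum_v(\sqrt{\mu(v)}-\sqrt{\nu(v)})^2$. We use the standard facts that $\mathsf h$ is a metric, that post-processing does not increase it, and that $\mathrm{TV}^2\le\mathsf h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. We also use the elementary inequality
$$r\ln r-r+1\le(2+\ln R)(\sqrt r-1)^2\qquad(0\le r\le R,\ R\ge1).\tag{1}$$
It gives $\mathrm{KL}(\mu\|\nu)\le(2+\ln R)\,\mathsf h^2(\mu,\nu)$ whenever $\mu\le R\nu$.

**Claim 4.** *Let $\mu\approx_{\varepsilon,\delta}\nu$ with $\varepsilon\le1$. Then $\mathsf h^2(\mu,\nu)\le\varepsilon^2+2\delta$. Every event with $\nu(E)\le\mu(E)/6$ has $\mu(E)\le2\delta$.*

*Proof.* For $p\ge q\ge0$ we have $(\sqrt p-\sqrt q)^2\le(e^{\varepsilon/2}-1)^2q+(p-e^\varepsilon q)_+$, because the derivative of the left side in $p$ lies in $[0,1]$. Summing gives the first statement. The second follows from $\mu(E)\le\frac e6\mu(E)+\delta$. $\square$

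## 3. Technical Overview

### 3.1. Why Group Privacy Does Not Suffice

Group privacy says nothing about groups much larger than $\frac1\varepsilon\log\frac1\delta$. A curator exploits this through *stability*. If a prefix is far above the threshold, no single client affects the answer to "is this prefix heavy?" The answer then costs almost no privacy, although it depends on the clients as a group. A long item can be read off from such answers.

### 3.2. Our Approach

We show that statistically private tests cannot be stable in this way. Suppose that changing any one of $u$ clients moves the adversary's view by Hellinger distance at most $a$. Then changing all of them moves the answer by $O(ua)$. This is not the triangle inequality, because the hypothesis concerns only the neighbors of *one* dataset.

Privacy allows the values $a^2$ to sum to $O(\varepsilon^2)$ along a typical execution. The squared distances between answers therefore sum to $O(u^2\varepsilon^2)$. A test with a short answer conveys at most $O(\Lambda)$ bits per unit of squared distance. Recovering an item takes $\ell$ bits, which gives the trade-off.

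## 4. From One Client to Many

Fix any protocol and datasets $X,X'$, and condition on any public randomness. Let $P$ be the law of an execution on $X$. Let $P_F$ be the law when the clients in $F$ use their inputs from $X'$ instead. Define $a_F$ as the maximum, over $b\in\{0,1\}$, of the Hellinger distance between the laws of $V_F^b$ under $P$ and $P_F$.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every protocol and every $F\subseteq[n]$,*
$$a_F^2\le C_0\,|F|\sum_{i\in F}a_{\{i\}}^2.$$

Opening a sum with wide Gaussian-like noise shows that the factor $|F|$ is necessary.

We prove the theorem by merging sets of clients. A constant-factor loss at each merge would change the exponent of $|F|$, so we track two kinds of error separately. Say that $\nu$ is *$(\pi,\rho)$-close* to $\mu$ if
$$\nu(\varphi)\ge\mu(\varphi)-\pi-\rho\,\mathrm{sd}_\mu(\varphi)\qquad\text{for all }\varphi\text{ with values in }[0,1].$$
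Equivalently, $|\nu(\varphi)-\mu(\varphi)|\le\pi(\max\varphi-\min\varphi)+\rho\,\mathrm{sd}_\mu(\varphi)$ for all real-valued $\varphi$. Closeness passes to any function of the sample. It is related to $\mathsf h=\mathsf h(\mu,\nu)$ as follows.

1. $\nu$ is $(\mathsf h^2,2\mathsf h)$-close to $\mu$. To see this, multiply $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$ by $\varphi-\mu(\varphi)$, sum, and apply Cauchy–Schwarz.
2. If $\nu$ is $(\pi,\rho)$-close to $\mu$, then
$$\mathsf h^2\le4\pi+\rho^2.\tag{2}$$
Indeed, $\varphi=(\sqrt\nu-\sqrt\mu)/(\sqrt\nu+\sqrt\mu)\in[-1,1]$ satisfies $\nu(\varphi)-\mu(\varphi)=\mathsf h^2$ and $\mu(\varphi^2)\le\mathsf h^2$. Hence $\mathsf h^2\le2\pi+\rho\mathsf h$.

Call $F$ *$(\pi,\rho)$-hidden* if, for both $b$, the law of $V_F^b$ under $P_F$ is $(\pi,\rho)$-close to its law under $P$.

**Claim 6.** *Let $S,S'$ be disjoint sets that are $(\pi,\rho)$-hidden and $(\pi',\rho')$-hidden, respectively. For $0<\theta\le1/10$, their union is $(\pi'',\rho'')$-hidden with*
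$$\pi''=\tfrac74(\pi+\pi')+\tfrac4\theta(\rho+\rho')^2,\qquad\rho''=(1+\theta)(\rho+\rho').$$

*Proof.* By symmetry assume $\pi\le\pi'$, and fix $b$. Split the parties into two sides. Alice is server $1-b$ together with $S'$. Bob is server $b$ together with all other clients, including $S$. Let $T$ be the transcript between the sides, and let $U=V_{S\cup S'}^b$.

The transcript $T$ is a function of $V_{S'}^b$, and also of $V_S^{1-b}$. The view $U$ is a function of $V_S^b$. Thus the hypothesis on $S'$ applies to $T$, and the hypothesis on $S$ applies to each of $T$ and $U$. By (2), the Hellinger distance between $P$ and $P_S$ on either $T$ or $U$ is at most $\eta=2\sqrt\pi+\rho$.

The rectangle property of two-party protocols gives
$$P_{S\cup S'}(T)\,P(T)=P_S(T)\,P_{S'}(T).$$
It also shows that the law of $U$ given $T$ depends only on Bob's inputs.

Define the truncated likelihood ratio $\sigma(T)=\min\{P_S(T)/P(T),\,1+\theta\}$, with $\sigma=0$ when $P(T)=0$. On transcripts, $\sigma P\le P_S$ and $\sigma P_{S'}\le P_{S\cup S'}$. Let $E=\{T:P_S(T)>(1+\theta)P(T)\}$. The mass lost by truncation is
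$$\sum_T(P_S-\sigma P)(T)=P_S(E)-(1+\theta)P(E)\le\pi+\rho\sqrt{P(E)}-\theta P(E)\le\pi+\frac{\rho^2}{4\theta}.\tag{3}$$

Now take $\varphi(U)\in[0,1]$, with mean $\bar\varphi$ and standard deviation $s$ under $P$. Let $\psi(T)=\mathbb E_{P_S}[\varphi\mid T]$, with $\psi=0$ when $P_S(T)=0$. The hypothesis on $S'$ gives
$$P_{S\cup S'}(\varphi)\ge P_{S'}(\sigma\psi)\ge P(\sigma\psi)-(1+\theta)\pi'-\rho'\,\mathrm{sd}_P(\sigma\psi).\tag{4}$$
By (3) and the hypothesis on $S$,
$$P(\sigma\psi)\ge P_S(\varphi)-\pi-\frac{\rho^2}{4\theta}\ge\bar\varphi-\rho s-2\pi-\frac{\rho^2}{4\theta}.\tag{5}$$

It remains to bound the standard deviation in (4). With norms in $L^2(P)$,
$$\mathrm{sd}_P(\sigma\psi)\le\|\sigma\psi-\bar\varphi\|\le\|\sigma(\psi-\bar\varphi)\|+\|\sigma-1\|.$$
Since $|\sigma-1|=(\sqrt\sigma+1)|\sqrt\sigma-1|$, the last term is at most $2.05\eta$. For the other term, use $\sigma^2P\le(1+\theta)P_S$, Jensen's inequality, and the triangle inequality between $\sqrt{P_S}$ and $\sqrt P$ on $U$:
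$$\|\sigma(\psi-\bar\varphi)\|\le\sqrt{(1+\theta)\,P_S\big((\varphi-\bar\varphi)^2\big)}\le\sqrt{1+\theta}\,(s+\eta).$$
Hence $\mathrm{sd}_P(\sigma\psi)\le(1+\theta)s+4\eta$. Combining this with (4) and (5),
$$\bar\varphi-P_{S\cup S'}(\varphi)\le\rho''s+2\pi+1.1\pi'+\frac{\rho^2}{4\theta}+8\rho'\sqrt\pi+4\rho\rho'.$$
Finally, $8\rho'\sqrt\pi\le0.4\pi+40\rho'^2$, and $2.4\pi+1.1\pi'\le\frac74(\pi+\pi')$ because $\pi\le\pi'$. The remaining terms sum to at most $\frac4\theta(\rho+\rho')^2$. $\square$

*Proof of Theorem 5.* Let $J=\lceil\log_2|F|\rceil$ and $\Sigma=\sum_{i\in F}a_{\{i\}}^2$. Start with the singletons of $F$, padded with empty sets to $2^J$ blocks. The singleton $\{i\}$ is $(a_{\{i\}}^2,2a_{\{i\}})$-hidden. At level $j=1,\dots,J$, merge the blocks in pairs using $\theta_j=0.1\cdot0.9^{J-j}$.

Since $\sum_j\theta_j\le1$, a level-$j$ block $S$ has $\rho\le2e\sum_{i\in S}a_{\{i\}}$, and so $\rho^2\le4e^22^j\sum_{i\in S}a_{\{i\}}^2$. Let $\pi_j$ be the sum of the first parameters at level $j$. Then $\pi_0=\Sigma$ and
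$$\pi_j\le\tfrac74\pi_{j-1}+160e^2\,0.9^{j-J}\,2^j\,\Sigma.$$
Therefore
$$\pi_J\le2^J\Sigma\Big(1+160e^2\sum_{r\ge0}(1.75/1.8)^r\Big)=O(|F|\Sigma).$$
Apply (2) to the final block $F$. $\square$

## 5. The Error of Search Protocols

### 5.1. A Packing Bound

**Theorem 7.** *Consider a statistically $(\varepsilon,\delta)$-private $(m,w)$-search protocol with $\varepsilon\le1$ and $\delta\le\min\{\varepsilon^2,1/(100n)\}$. For every dataset $X^0$ there is a distribution $Q$ on histories with the following property. If $X$ differs from $X^0$ in $u$ entries, and an event $E$ about the history has probability at least $2/3$ on input $X$, then*
$$Q(E)\ge\exp\big(-O(\Lambda(1+u^2\varepsilon^2))\big).$$

Let $P_j$ and $P_j^0$ be the laws of answer $j$, given $\tau_{j-1}$, on inputs $X$ and $X^0$. Define $Q$ by sampling $\tau_0$ as usual and then using the kernels
$$Q_j=(1-\tfrac1m)P_j^0+\tfrac1m\,\mathrm{Uniform}(\{0,1\}^w).$$
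Put $g_j=\mathsf h^2(P_j,P_j^0)$ and $G=\sum_jg_j$. Each $g_j$ is a function of $\tau_{j-1}$. Let $P$ denote the law of an execution on $X$. The theorem follows from the next two claims.

**Claim 8.** *Under the hypotheses of Theorem 7, $P(G>300C_0u^2\varepsilon^2)\le1/10$.*

*Proof.* Fix a server $b$ and a client $i$ on which $X$ and $X^0$ differ. Let $P'$ be the law when only this client's input is changed. Let $L_j$ be the likelihood ratio $P'/P$ of the view $V_{\{i\}}^b$ through test $j$. Let $h_{j,i,b}$ be the Hellinger distance between the two conditional laws of this view in test $j$. Because coins are fresh, $h_{j,i,b}$ depends only on $\tau_{j-1}$.

We have $\mathbb E_P[\sqrt{L_j}\mid\text{past}]=\sqrt{L_{j-1}}\,(1-h_{j,i,b}^2/2)$. Telescoping and applying Claim 4,
$$\mathbb E_P\sum_j\sqrt{L_{j-1}}\,h_{j,i,b}^2=2-2\,\mathbb E_P\sqrt{L_m}\le3\varepsilon^2.$$
Let $E_{i,b}$ be the event that some $L_j<1/9$. Summing over the first such prefixes of the view gives $P'(E_{i,b})\le P(E_{i,b})/9$. Hence $P(E_{i,b})\le2\delta$ by Claim 4. The union $E^*$ of these $2u$ events has probability at most $0.04$.

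Theorem 5, applied to test $j$, gives $g_j\le C_0u\sum_{i,b}h_{j,i,b}^2$. Outside $E^*$ every $\sqrt{L_{j-1}}$ is at least $1/3$, so $\mathbb E_P[G\cdot\mathbf 1_{\neg E^*}]\le18C_0u^2\varepsilon^2$. Markov's inequality finishes the proof. $\square$

**Claim 9.** *In any search protocol, if $P(G>B)\le1/10$ and $P(E)\ge2/3$, then $Q(E)\ge\exp(-O(\Lambda(1+B)))$.*

*Proof.* Define a law $\tilde P$ on histories that uses $P_j$ when $g_1+\dots+g_j\le B$, and $Q_j$ otherwise. It agrees with $P$ on histories with $G\le B$, so $\tilde P(E)\ge1/2$.

We have $P_j\le m2^wQ_j$ and $\mathsf h^2(P_j,Q_j)\le2g_j+4/m$. By (1) and the chain rule,
$$\mathrm{KL}(\tilde P\|Q)\le(2+\ln(m2^w))(2B+4).$$
By data processing, $\tilde P(E)\ln(1/Q(E))\le\mathrm{KL}(\tilde P\|Q)+\ln2$. $\square$

### 5.2. Heavy Hitters

**Theorem 10** (Lower bound)**.** *Suppose a protocol as in Theorem 7 performs $t$-heavy-hitter detection with margin $\Delta$ and error rate $1/3$, where $t+\Delta<n$. Then*
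$$\log d=O\big(\Lambda(1+\varepsilon^2(t+\Delta)^2)\big).$$
*In particular, once $\log d$ exceeds a sufficiently large constant times $\Lambda$,*
$$t+\Delta=\Omega\left(\frac1\varepsilon\sqrt{\frac{\log d}{w+\log m}}\right).$$

*Proof.* Let $u=t+\Delta+1$. In $X^0$, every client holds a fixed item $x_0$. For $x\ne x_0$, obtain $X^x$ by changing the first $u$ inputs to $x$. A correct output on $X^x$ contains $x$ and is contained in $\{x,x_0\}$. These $d-1$ events are disjoint, so one of them has $Q$-probability at most $1/(d-1)$. Apply Theorem 7. $\square$

The same argument applies to any task with $N$ datasets whose sets of acceptable outputs are disjoint. It gives $\log N=O(\Lambda(1+n^2\varepsilon^2))$.

### 5.3. Matching Protocols

The following upper bounds use standard techniques and are proved in Appendix A.

**Theorem 11.** *Let $\varepsilon\le1$, $\delta,\beta\le1/2$ and $t\ge1$, and let $\ell$ be an integer.*

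*(a) For each integer $1\le k\le\ell$, there is a statistically $(\varepsilon,\delta)$-private search protocol for $t$-heavy-hitter detection with error rate $0$ and*
$$m\le nk\lceil d^{1/k}\rceil,\qquad\Delta=O\big(\tfrac1\varepsilon\sqrt k\,\log^{3/2}(k/\delta)\big),\qquad w=O(\log(n+\Delta)).$$

*(b) Given OT, there is an efficient, computationally $(\varepsilon,\delta+\mathrm{negl})$-private search protocol with error rate $\beta$, $m=2n\ell$, $w=1$ and $\Delta=O(\frac1\varepsilon\log\frac1\delta\log\frac{n\ell}\beta)$.*

When $d^{1/k}\ge n\ell\Delta$, part (a) has $\Lambda=O(\ell/k)$. For $t=1$, $n>\Delta+1$ and $k$ above a constant, it therefore matches Theorem 10 up to the factor $\log^{3/2}(k/\delta)$.

## 6. Small Error Implies Oblivious Transfer

We now allow the tests to use arbitrary cryptography.

**Theorem 12.** *Let $\{\Pi_\lambda\}$ be search protocols implemented by polynomial-size circuits, with $\log_2d=\lambda$, $n,m\le\mathrm{poly}(\lambda)$ and $w=O(\log\lambda)$. Suppose that:*

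1. *$\Pi_\lambda$ is $(1,\mathrm{negl}(\lambda))$-private against size $2^{\lambda^\kappa}$, for a constant $\kappa>0$;*
2. *$\Pi_\lambda$ performs $t$-heavy-hitter detection with error rate $1/3$, where $t+\Delta<n$ and $t+\Delta=\lambda^{o(1)}$.*

*Then there is a non-uniform OT protocol that is secure against passive polynomial-size adversaries for infinitely many security parameters.*

The proof is in Appendix B. It runs the merging argument backwards. If a change to a set of clients can be detected but a change to either half cannot, the two halves can compute AND securely. Otherwise we descend to a single client, which contradicts privacy. Subexponential security is needed because the distinguisher grows at each step.

## 7. Beyond Search Protocols

### 7.1. Pruned Inversion

The PrunedInvert step of HPI solves the following *stable majority* task. Each client holds an $\ell$-bit string. Whenever every position has a value shared by at least $2n/3$ clients, both servers must output the string of these values with probability at least $2/3$. PrunedInvert needs only $n=O(\frac1\varepsilon\log\frac1\delta)$.

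**Theorem 13.** *Let $\varepsilon\le1$, $\delta\le\varepsilon^2/\ell$ and $n\ge72\ln(100\ell)$. Every statistically $(\varepsilon,\delta)$-private two-server protocol for stable majority has $n=\Omega(\sqrt\ell/\varepsilon)$.*

There is no restriction here on state, rounds, communication or computation. The proof, in Appendix C.1, combines Theorem 5 with a direct-sum argument in the style of [16].

### 7.2. Correlated Noise

In a *linear protocol*, the history before round $j$ determines a nontrivial finite abelian group $\mathbb G_j$, a map $v_j:[d]\to\mathbb G_j$, and an arbitrary distribution on $\mathbb G_j$. The servers publish $Z_j+\sum_iv_j(x_i)$, where $Z_j$ is a fresh sample from that distribution. The output is a function of the history. The protocol *opens $W$ bits* if $\sum_j\log_2|\mathbb G_j|\le W$ on every history, where $W\ge2$.

**Theorem 14.** *Suppose a linear protocol opens $W$ bits and its history is $(1,1/W^2)$-DP. If it performs $t$-heavy-hitter detection with margin $\Delta$ and error rate $1/3$, where $t+\Delta<n$, then $W=\Omega(\ell^2/(t+\Delta)^2)$.*

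Thus no choice of noise lets a linear protocol combine HPI's domain-independent error with its linear dependence of server communication on $\ell$. The proof is in Appendix C.2. We do not know whether polynomially larger $W$ suffices.

## Appendix A. Proof of Theorem 11

**(a)** We use the trie of [1] with bounded noise. Write items as strings of length $k$ over an alphabet of size $\lceil d^{1/k}\rceil$. For each child of a surviving prefix, the clients additively share their indicator bits modulo $n+4B+1$. Each server adds independent noise with mass proportional to $e^{-\varepsilon_0|z|}$ on $\{-B,\dots,B\}$, where $B=\lceil\varepsilon_0^{-1}\ln(4k/\delta)\rceil$. The servers open the sum and keep the child if it is at least $t+2B$.

Counts below $t$ never survive, and counts of at least $t+4B$ always do. At most $n$ prefixes survive per level, which bounds $m$.

Changing one input changes at most $2k$ counts, each by one. The honest server's noise makes each count $(\varepsilon_0,\delta/4k)$-DP [1, proof of Claim 11]. Advanced composition [18] gives $(\varepsilon,\delta)$-privacy for a suitable $\varepsilon_0=\Theta(\varepsilon/\sqrt{k\log(2/\delta)})$.

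**(b)** Use a binary trie and stop after at most $2n\ell$ tests. Let $\theta=\varepsilon/(10\ln(2/\delta))$ and $t^*=t+\theta^{-1}\ln(2n\ell/\beta)$. For a prefix of count $z$, the servers run a secure computation [19] on fresh shares. It rejects with probability
$$q(z)=\frac1{1+e^{\theta(z-t^*)}}$$
and reveals nothing else. By a union bound, except with probability $\beta$, every tested count below $t$ is rejected and every tested count above $2t^*-t$ is accepted. In that case $2n\ell$ tests suffice.

For privacy we follow the charging argument of [20]. Changing one input affects tests on two root-to-leaf paths. A rejection contributes privacy loss at most $\theta$, and each path has at most one. An acceptance contributes at most $\theta e^\theta q(z)$, since $\frac{d}{dz}\ln(1-q(z))=\theta q(z)$. The probability that a path passes tests with $\sum q(z)>\ln(2/\delta)$ is at most $\delta/2$. Except with probability $\delta$, the total loss is thus at most $2\theta(1+e\ln(2/\delta))\le\varepsilon$. $\square$

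## Appendix B. Proof of Theorem 12

We use the following known result. There is a constant $0<\gamma<1/10$ with this property. Suppose that for infinitely many $N$ there is a two-party protocol of size at most $N$ such that:

- it computes AND with error at most $3\gamma$;
- from the view of a party with input $0$, circuits of size $N^{\omega(1)}$ distinguish the other party's input with advantage at most $3\gamma$.

Then non-uniform, infinitely-often passive OT exists. Indeed, a constant number of calls to AND gives OT with any desired constant statistical error [21], and computational OT with sufficiently small constant error and leakage can be amplified [22].

We also need to compute likelihood ratios. Suppose we observe polynomially many symbols from a polynomial-size alphabet, and can sample the conditional law of each under two hypotheses. Replace each symbol by a uniform one with probability $\lambda^{-C}$. All conditional probabilities are then at least $1/\mathrm{poly}(\lambda)$. With polynomially many samples, the product of the conditional likelihood ratios can be computed within a factor of $2$, except with negligible probability. Each squared Hellinger distance changes by $O(\lambda^{-C/2})$, which is insignificant below when $C$ is large.

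Fix a large $\lambda$, and let $u=t+\Delta+1$.

**Step 1: changing all $u$ clients is detectable.** Use the datasets $X^0,X^x$ from Theorem 10. Some $x$ has $\mathbb E\,G\ge\sqrt\lambda$. Otherwise Claim 9 would apply to every $x$ with $B=10\sqrt\lambda$, and disjointness would give $\lambda=O(\sqrt\lambda\log\lambda)$. Fix this $x$. Since $G\le2m$, we have $m\ge\sqrt\lambda/2$.

Define an experiment $\Gamma_F$ for $F\subseteq[u]$. The parties choose a public uniform $j\in[m]$ and run the first $j-1$ tests on $X^x$. They then run test $j$ with the clients in $F$ using $x_0$. Call $F$ *$(R,s)$-exposed* if, for some $b$, a size-$s$ circuit distinguishes $R$ independent copies of $V_F^b$ in $\Gamma_F$ from $R$ copies in $\Gamma_\emptyset$ with advantage at least $\gamma$.

The public data in $\Gamma_{[u]}$ and $\Gamma_\emptyset$ have squared Hellinger distance at least $\sqrt\lambda/m$. The likelihood-ratio test therefore shows that $[u]$ is $(R_0,s_0)$-exposed, where $R_0=O(m/\sqrt\lambda)$ and $s_0$ is a sufficiently large polynomial.

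**Step 2: descend or obtain AND.** Let $J=\lceil\log_2u\rceil=o(\log\lambda)$ and $a=\lambda^{\kappa/(2J)}$, so that $a\to\infty$. Suppose $F$ is $(R,s)$-exposed through server $b$, with $|F|\ge2$. Using a constant number $A$ of repetitions, we obtain a distinguisher $D$ on $AR$ copies with error at most $\gamma$.

Split $F$ into halves $S,S'$, and suppose neither is $(AR,s^a)$-exposed. Define Alice and Bob as in Claim 6, and let them run $AR$ copies of the experiment. Alice switches $S'$ if her input bit is $1$, and Bob switches $S$ if his is $1$. Bob announces $1$ exactly when his bit is $1$ and $D$ reports that $F$ was switched.

On input $(1,1)$ the error is at most $\gamma$. If only Bob's bit is $1$, it is at most $2\gamma$, since $S$ is not exposed. If Bob's bit is $0$, there is no error. Bob with input $0$ has distinguishing advantage at most $\gamma$, since $S'$ is not exposed. Alice with input $0$ has advantage at most $3\gamma$, since $S$ is not exposed and the announcement is $0$ except with probability $2\gamma$.

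This AND protocol has size at most $N=s^2$ and is secure against size $N^{a/2}$. If we obtain such a protocol for infinitely many $\lambda$, we are done. Otherwise, for every large $\lambda$, at most $J$ descents reach a singleton $\{i\}$ that is $(R,s)$-exposed with
$$R\le A^JR_0\le m\lambda^{-1/2+o(1)},\qquad s\le s_0^{a^J}=2^{O(\lambda^{\kappa/2}\log\lambda)}.$$

**Step 3: extract a statistic of one view.** This step is a simple form of the link between Hellinger distance and efficient distinguishability studied in [23]. Let $\mu,\mu'$ be the laws of $V_{\{i\}}^b$ in $\Gamma_\emptyset$ and $\Gamma_{\{i\}}$, and let $\mu_p=(1-p)\mu+p\mu'$. Let $D$ be the distinguisher, with its $R$ arguments randomly permuted. Let $f(p)$ be its acceptance probability on $\mu_p^R$.

Let $\phi_p(v)$ be the average of $R$ independent evaluations of $D$, each on $v$ and $R-1$ fresh samples from $\mu_p$. Then $f'(p)=R\,(\mu'(\phi_p)-\mu(\phi_p))$.

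The centered conditional expectations of $D$ given each argument are orthogonal, so each has variance at most $1/(4R)$. Sampling adds at most $1/(4R)$. Hence $\mathrm{Var}_{\mu_p}(\phi_p)\le1/(2R)$. Let $h_p$ be the Hellinger distance between the laws of $\phi_p$ under $\mu$ and $\mu'$. Cauchy–Schwarz and $\mu+\mu'\le\mu_p/\min\{p,1-p\}$ give
$$|f'(p)|\le h_p\sqrt{R/\min\{p,1-p\}}.$$
Since $|f(1)-f(0)|\ge\gamma$, some $p$ has $h_p^2=\Omega(1/R)$. We may round this $p$ to $O(\log\lambda)$ bits.

**Step 4: contradict privacy.** In a real execution, the coalition of server $b$ and all clients other than $i$ computes $\phi_p$ on its view through test $j$, for each $j$. Given its earlier view, it can sample this statistic with client $i$ holding either $x$ or $x_0$, because the test uses fresh coins. Let $h_j$ be the Hellinger distance between these two conditional laws. By convexity of $\mathsf h^2$, on input $X^x$,
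$$\mathbb E\sum_jh_j^2\ge mh_p^2\ge\lambda^{1/2-o(1)}.\tag{6}$$

Let $L$ be the product of the conditional likelihood ratios of these statistics, with the hypothesis $x_0$ in the numerator. The coalition can compute $L$ within a factor of $2$ in size $\mathrm{poly}(s)\le2^{\lambda^\kappa}$.

When client $i$ holds $x_0$, we have $\mathbb E[1/L]=1$, so $\Pr[L\le4/m]\le4/m$. Privacy then gives $\Pr[L\le1/m]=O(1/m)$ on input $X^x$. On that input, $\sqrt L\exp(\sum_jh_j^2/2)$ has mean at most $1$, so it exceeds $m$ with probability at most $1/m$. Thus $\sum_jh_j^2\le3\ln m$ except with probability $O(1/m)$. The sum is always at most $2m$, so its mean is $O(\log\lambda)$. This contradicts (6). $\square$

## Appendix C. Remaining Proofs

### C.1. Proof of Theorem 13

We may let server $0$ sample and announce any public randomness. Draw all input bits $X_{ij}$ independently, each equal to $1$ with probability $1/4$. Fix $i$, $b$ and the other clients' inputs. Let $\mu_x$ be the law of $V=V_{\{i\}}^b$ when $X_i=x$, and let $\bar\mu$ be its average over $X_i$.

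Then $\mu_x\approx_{\varepsilon,\delta}\bar\mu$ and $\mu_x\le4^\ell\bar\mu$. Use (1) where $\mu_x\le6\bar\mu$. By Claim 4, the remaining views have $\mu_x$-mass at most $2\delta$. Hence
$$\mathrm{KL}(\mu_x\|\bar\mu)\le4(\varepsilon^2+2\delta)+2\delta\ell\ln4=O(\varepsilon^2).$$
Independence of the bits now gives
$$\sum_jI(X_{ij};V\mid X_{-i})\le I(X_i;V\mid X_{-i})=O(\varepsilon^2).$$
Since $\mathrm{KL}\ge\mathsf h^2$, the $j$th term is at least one eighth of the average squared Hellinger distance between the laws of $V$ given $X_{ij}=0$ and $X_{ij}=1$.

Let $\Pi_j$ be the protocol in which each client takes only bit $j$ as input and samples its other bits privately. Apply Theorem 5 to $\Pi_j$, with $X$ a random column as above, $X'$ its complement, and $F=[n]$. Averaging over the column and a uniform $j$ gives
$$\mathbb E\,a_{[n]}^2=O(n^2\varepsilon^2/\ell).$$

By Hoeffding's inequality, a column has more than $n/3$ ones with probability at most $1/(100\ell)$. Whenever column $j$ has at most $n/3$ ones, output bit $j$ is $0$ with probability at least $0.66$ on $X$, and $1$ with probability at least $0.66$ on $X'$. Thus $\mathbb E\,a_{[n]}^2=\Omega(1)$. $\square$

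### C.2. Proof of Theorem 14

Entropies are in nats. For independent elements of an abelian group, we use the inequality [24]
$$H(A+B+C)-H(A+B)\le H(A+C)-H(A).\tag{7}$$

Let $Z,Y$ be independent elements of a group $\mathbb G$, and put $K=H(Z+Y)-H(Z)$ and $\omega=\ln|\mathbb G|$. We first show that
$$I(Y;Z+uY)\le3u\sqrt{K\omega}.\tag{8}$$
Let $S_1,\dots,S_u$ be independent sums of $k$ fresh copies of $Y$ each, and let $S=\sum_iS_i$. By (7), $H(Z+S)\le H(Z)+ukK$. Also by (7), the entropy increments of a sum of copies of $Y$ are nonincreasing, so $I(Y;Y+S_1)\le\omega/k$. Therefore
$$\begin{aligned}
H(Z+uY)&\le H(Z+S+uY)\\
&=H(Z+S)+I(Y;Z+S+uY)\\
&\le H(Z)+ukK+I\big(Y;(Y+S_i)_{i\le u}\big)\\
&\le H(Z)+ukK+u\omega/k.
\end{aligned}$$
Since $K\le\omega$, taking $k=\lceil\sqrt{\omega/K}\rceil$ proves (8). If $K=0$, let $k\to\infty$.

Now run the protocol on the dataset $X^x$ from Theorem 10, with $x\ne x_0$ uniform. Condition on the history before round $j$, and apply (8) with $Y=v_j(x)-v_j(x_0)$. Let $K_j$ be the resulting value of $K$. Fano's inequality, the chain rule and Cauchy–Schwarz give
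$$\tfrac23\ln(d-1)-\ln2\le3u\sqrt{W\ln2\cdot\mathbb E\sum_jK_j}.$$

It remains to show that $\mathbb E\sum_jK_j=O(1)$. Let $P_x$ be the law of the history. Let $P'_x$ be its law when one of the $u$ holders of $x$ switches to $x_0$. Define $\tilde P_x$ from $P'_x$ by replacing each round's noise with a uniform element with probability $1/W$.

In each round, $K_j$ is at most the average divergence of the law of $Z_j+Y$, given $x$, from this smoothed noise law. Divergence is invariant under translation, so the chain rule gives
$$\mathbb E\sum_jK_j\le\mathbb E_x\,\mathrm{KL}(P_x\|\tilde P_x).$$
There are at most $W$ rounds. Hence $\tilde P_x\ge P'_x/4$ and $\tilde P_x\ge(2W)^{-W}P_x$. By Claim 4, $P_x\le6P'_x$ outside a set of $P_x$-probability at most $2/W^2$. Each divergence is therefore at most
$$\ln24+\frac2{W^2}\cdot W\ln(2W)=O(1).\qquad\square$$
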